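# Stability and Convergence of Average Linkage under Gaussian Noise: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Single linkage is stable under worst-case perturbations and average linkage is not. We show that Gaussian perturbations reverse this ranking. We sample $n$ points from a fixed compact space of negative type and finite box dimension, and observe their dissimilarities with errors of size $\sigma_n$. The errors are either independent Gaussians, or are generated by isotropic Gaussian noise in at least $(\log n)^{20}$ coordinates. We prove that unmodified average linkage resolves the space at every scale, apart from $o(n)$ points, if and only if $\sigma_n=o(\sqrt{\log n})$. For an ultrametric space, the same condition is necessary and sufficient for recovering all merge heights on $n-o(n)$ points, which gives Gromov-Hausdorff convergence. By contrast, for independent errors on a finite space, single linkage produces no two disjoint macroscopic clusters anywhere in the range $1/\sqrt{\log n}\ll\sigma_n\ll\sqrt{\log n}$.

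## 1. Introduction

Carlsson and Mémoli (2010) proved that single linkage (SL) is characterized by three axioms, is stable in the Gromov-Hausdorff sense, and converges on i.i.d. samples. They also showed that average linkage (AL) is discontinuous. Martínez-Pérez (2013) found such instability to be typical of linkage methods that avoid chaining. Yet users prefer AL, and §3.6 of Carlsson and Mémoli's paper treats this as an apparent paradox.

Their stability theorem measures a perturbation by its largest entry. For measurement error there is another natural question: how much *random* noise can a method absorb and still converge?

The guarantees that we know for linkage methods either control every entry or modify the algorithm.

- Ghoshdastidar et al. (2019) study the Gaussian hierarchical block model of Balakrishnan et al. (2011). They show that SL and complete linkage recover the hierarchy exactly when the noise-to-signal ratio is at most $c/\sqrt{\log n}$, and that this order is necessary for SL. Their variants of AL tolerate constant noise, but first replace the similarities by a kernel or start from given pure clusters.
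- Cohen-Addad et al. (2017) precede linkage by a spectral step.
- Gray et al. (2023) prove that AL with dot products recovers a finite tree when every entry is accurate to within half the shortest branch.
- Borysov et al. (2014) and Even et al. (2024) analyze linkage methods on high-dimensional Gaussian mixtures. The latter obtain exact recovery by SL at squared separation of order $\log n+\sqrt{p\log n}$, in dimension $p$.

We study AL itself, started from singletons, and we allow $o(n)$ misplaced points. The noise may then be much *larger* than the signal. The difficulty is that the first merges are made at the most extreme errors, cannot be undone, and reuse the same entries as all later merges.

### 1.1 Stability under Random Perturbations

Our main result is Theorem 5. Its setting is a fixed compact space of negative type and finite box dimension, with either of the two Gaussian noise models in Definition 3. It says that $\sigma_n=o(\sqrt{\log n})$ is exactly the condition under which, at every positive height, boundedly many AL clusters contain almost all the data and are as tight as that height indicates. The space need not have any planted cluster structure.

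### 1.2 Probabilistic Convergence

When the space is ultrametric, the AL dendrogram recovers it after deletion of $o(n)$ points, under the same necessary and sufficient condition (Theorem 11). The hierarchy may have infinitely many levels.

Corollary 12 treats data with fixed unit-norm signals and noise variance $\tau^2$ in each of $p\ge(\log n)^{20}$ coordinates. For AL with the cosine dissimilarity, the threshold is $\tau^2=o(\sqrt{\log n/p})$.

Proposition 13 shows that, for independent errors on a finite space, SL breaks down at a noise level smaller by a factor of order $\log n$. In this model, enlarging the sample at a fixed noise level destroys the SL dendrogram and repairs the AL dendrogram.

### 1.3 Organization of the Paper

§2 fixes notation and §3 describes the algorithm and the noise. §4 contains the threshold theorem and §5 its consequences. The central argument is in §4.1. Most other proofs are in the appendix.

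## 2. Background and Notation

Throughout, $X$ is a compact subset of a real Hilbert space, and
$$d(x,x')=\|x-x'\|^2,\qquad \Delta=\max d .$$
Dissimilarities of this form are said to be of *negative type*. We assume that for some $V>0$ and all $\rho\le1$, the set $X$ can be covered by $O(\rho^{-V})$ balls of radius $\rho$.

Examples are the squared Euclidean distance and the Euclidean distance on any compact subset of $\mathbb R^k$ (Schoenberg, 1938). Every compact ultrametric space of finite upper box dimension is another (Timan and Vestfrid, 1983).

The latent points $x_1,x_2,\dots$ are i.i.d. from a probability measure with support $X$. For $A,B\subset[n]$ we write $a=|A|$ and $b=|B|$. Let $\bar x_A$ be the centroid of $(x_i)_{i\in A}$, and let $v_A=a^{-1}\sum_{i\in A}\|x_i-\bar x_A\|^2$. Then
$$\frac1{ab}\sum_{i\in A,\,j\in B}d(x_i,x_j)=\|\bar x_A-\bar x_B\|^2+v_A+v_B. \tag{1}$$
For disjoint sets we have the identity behind the method of Ward (1963):
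$$(a+b)v_{A\cup B}=av_A+bv_B+\frac{ab}{a+b}\|\bar x_A-\bar x_B\|^2. \tag{2}$$
The *scatter* of a partition $P$ of $[n]$ is $\mathrm{sc}(P)=n^{-1}\sum_{A\in P}av_A$.

The letters $C,c$ denote positive constants independent of $n$, and $n$ is always large. Put
$$\alpha=\frac V{V+2}<1,\qquad \gamma=\frac{\alpha}{1+\alpha}<\frac12 .$$

**Lemma 1** *For $0<\eta\le1$, the nonempty subsets of $[n]$ can be sorted into at most $\exp(C\eta^{-\alpha})$ classes, called $\eta$-cells, such that any $A,A'$ in one cell satisfy $\|\bar x_A-\bar x_{A'}\|^2\le\eta$ and $|v_A-v_{A'}|\le\eta$.*

**Proof** Under our covering assumption, the convex hull of $X$ is covered by $\exp(C\rho^{-2V/(V+2)})$ balls of radius $\rho$ (Ball and Pajor, 1990; Carl, 1997). Take $\rho=\sqrt\eta/2$, and cut $[0,\Delta]$ into intervals of length $\eta$. ∎

Let $L=\log n$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and define $z$ by $\Phi(-z)=1/n$. Mills' ratio gives the following facts:

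- $z^2\sim2L$ and $\varphi(z)\le2z/n$.
- $\Phi(-z+K/z)\asymp1/n$ for each fixed real $K$.

Since $(\log\Phi)'(u)\ge|u|$ for $u<0$, we also have
$$\Phi\big(-z+(\ell-4)/z\big)\ge q_\ell:=c\,e^{\ell/2}/n\qquad(0\le\ell\le z^2/2). \tag{3}$$

## 3. Noisy Hierarchical Clustering: Formulation

### 3.1 Average Linkage Dendrograms

Let $(D_{ij})_{i\ne j}$ be a symmetric real array, and let $D(A,B)$ be its mean over $A\times B$. Starting from singletons, AL repeatedly merges two current sets that minimize $D(A,B)$, with ties broken arbitrarily. The minimum is the *height* of the merge. Heights may be negative.

A *cluster* is any set that occurs during the run. We write $h(A)$ for the height at which the cluster $A$ is merged into its parent, with $h([n])=\infty$. Let $\theta_n(t)$ be the partition obtained after all merges of height at most $t$. Let $u_n(i,j)$ be the least $t\ge0$ at which $i$ and $j$ share a block.

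The next lemma expresses the classical reducibility of AL (see Murtagh, 1983).

**Lemma 2** *Merge heights are nondecreasing. Moreover:*

*(a) Disjoint clusters satisfy $D(A,B)\ge\min(h(A),h(B))$.*

*(b) If $t\ge0$ and $A$ is a cluster contained in a block of $\theta_n(t)$, then $\sum_{i\ne j\in A}D_{ij}\le ta^2$.*

**Proof** Linkage values after a merge are averages of earlier ones, so their minimum cannot decrease. For (a), suppose $A$ is merged no later than $B$. Just before that step, $B$ is a union of current clusters, each at linkage at least $h(A)$ from $A$. For (b), group the pairs according to the merge that joins them. ∎

### 3.2 The Observations

**Definition 3** We observe
$$D_{ij}=d(x_i,x_j)+\sigma_nW_{ij}+r_{ij},$$
where $\sigma_n\ge0$, and $W$ is independent of the latent points and is of one of two kinds.

- **(I)** The $W_{ij}$, $i<j$, are independent standard normal variables.
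- **(II)** $W_{ij}=-\langle g_i,g_j\rangle/\sqrt p$, where the $g_i$ are independent $N(0,I_p)$ vectors and $p=p_n\ge L^{20}$.

The symmetric remainder $r$ may depend on everything. We require only that $\max|r_{ij}|\le(1+\sigma_n)L^{-3}$ with probability tending to one.

All results below hold for both kinds unless we say otherwise.

### 3.3 Uniform Bounds on the Noise

We never condition on the history of the algorithm. Instead we bound the noise on every history at once. For disjoint $A,B$ put
$$Z(A,B)=\frac1{\sqrt{ab}}\sum_{A\times B}W_{ij},\qquad y(A,B)=z\,\big(Z(A,B)+z\big).$$
Thus $y$ compares the standardized error with its $1/n$ quantile.

A *forest* $F$ is a family of disjoint subsets of $[n]$, each of size at most $L^2$ and each equipped with a binary tree of merges that builds it from singletons. Let $Y^+(F)$ and $Y^-(F)$ be the sums of the positive and negative parts of $y(A,B)$ over its merges.

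**Lemma 4** *With probability tending to one, the following hold.*

**(N1)** *For disjoint $A,B$ with $a\le b$, the mean of $W$ over $A\times B$ is at most $C(\sqrt{L/a}+L^{-9})$ in absolute value. The same bound holds for $a^{-2}\sum_{i\neq j\in A}W_{ij}$.*

**(N2)** *Every forest satisfies $Y^-(F)\le3Y^+(F)+Cn$.*

**(N3)** *Let $\ell\in[0,z^2/2]$ be an integer. Suppose a forest $F$ consists of $m$ sets of equal size, and $y(A,A')\ge\ell$ for all distinct members $A,A'$. Then*
$$m\le Ce^{-\ell/4}\sqrt{n\,(n+Y^+(F))}.$$

Let $\mathcal G_n$ be the event that (N1)–(N3) and the bound on $r$ hold. Put
$$T=\sigma_n/z .$$
When $T\le1$, on $\mathcal G_n$ we have $|r_{ij}|\le L^{-2}$. Set $\nu(a)=CTL/\sqrt a+2L^{-2}$. Then (1) and (N1) give, for disjoint sets with $a\le b$,
$$\Big|D(A,B)-\|\bar x_A-\bar x_B\|^2-v_A-v_B\Big|\le\nu(a),\qquad \Big|a^{-2}\sum_{i\ne j\in A}D_{ij}-2v_A\Big|\le\nu(a). \tag{4}$$

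## 4. A Threshold Theorem for Average Linkage

**Theorem 5** *Let $X$ be as in §2, with more than one point, and let the observations be as in Definition 3. The following are equivalent.*

1. *$\sigma_n=o(\sqrt{\log n})$.*
2. *For every $t>0$, we have $\mathrm{sc}(\theta_n(t))\le t$ with probability tending to one, and there is $k(t)$, independent of $n$, such that the $k(t)$ largest blocks of $\theta_n(t)$ contain $n-o_P(n)$ indices.*

*When these hold, one may take $k(t)\le\exp(C(1+t^{-V/2}))$.*

**Remark 6 (Interpretation of the statement)** Assertion 2 says that the dendrogram contains an arbitrarily accurate finite quantization of the latent space. By (4), the linkage values between its macroscopic clusters are the noiseless ones up to $o(1)$.

The threshold has a heuristic explanation. The lowest errors in a row of $D$ lie near $-\sigma_nz$, but they are spaced only about $T=\sigma_n/z$ apart. Their spacing, and not their size, determines which true differences the greedy choice can detect.

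Call a cluster *small* if it has at most $a_*=TL^2$ elements, and *large* otherwise. The noise dominates for small clusters, so we treat the two kinds separately.

### 4.1 Small Clusters

**Proposition 7** *If $T\le1$, then on $\mathcal G_n$*
$$\sum_{A\text{ maximal small}}a\,\min(h(A)^+,1)\le CT^{1-\gamma}n+L^2n^{0.9}.$$

**Proof** Assume $a_*\ge1$, since otherwise the sum is empty. The maximal small clusters form a forest, and we write $Y^\pm$ for its two sums. By (N1), each of its merges has $|y|\le CL^3$. Hence $Y^+\le CnL^3$.

For $a\le a_*$ put $\kappa_a=(a/T)^\gamma$. Then $1\le\kappa_a\le L^{2\gamma}=o(z^2)$ and $\log a\le C\kappa_a$. Define the *lateness* $\lambda(A)$ of a small cluster by
$$h(A)=2v_A+\frac Ta\big(\lambda(A)-z^2\big). \tag{5}$$
For disjoint small clusters, (1) gives
$$D(A,B)=\|\bar x_A-\bar x_B\|^2+v_A+v_B+\frac T{\sqrt{ab}}\big(y(A,B)-z^2+\epsilon\big), \tag{6}$$
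where $|\epsilon|\le(a_*/T)\max|r_{ij}|\le1$.

*Step 1: few clusters are late.* Fix $a\le a_*$ and take $\eta=(T/a)^{1-\gamma}$, so that $\eta^{-\alpha}=a\eta/T=\kappa_a$. Let $A,A'$ be distinct clusters of size $a$ in one $\eta$-cell, both with lateness at least $2\kappa_a+1+\ell$. They are disjoint, and we may assume $h(A)\le h(A')$. By Lemma 2(a) and (6),
$$h(A)\le D(A,A')\le2v_A+2\eta+\frac Ta\big(y(A,A')-z^2+1\big).$$
Comparing with (5) gives $y(A,A')\ge\ell$.

We can therefore apply (N3) to these clusters, with their AL subtrees, in each of the $e^{C\kappa_a}$ cells. Replacing $\ell$ by $\ell+\lceil C'\kappa_a\rceil$, for a large constant $C'$, absorbs the number of cells and a further factor $a^2$. So for some $C_1$ and all integers $0\le\ell\le z^2/4$,
$$\#\{A:|A|=a,\ \lambda(A)\ge C_1\kappa_a+\ell\}\le Ca^{-2}e^{-\ell/4}\sqrt{n(n+Y^+)}. \tag{7}$$

Put $e(A)=(\lambda(A)-C_1\kappa_a)^+$, and call a small cluster *exceptional* if $e(A)>z^2/4$. By (7) there are at most $n^{7/8+o(1)}\le n^{0.9}$ exceptional clusters. Every other small cluster has $\lambda(A)\le z^2/2$. Summing (7) over $a$ and $\ell$ gives
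$$\sum_{A\text{ not exceptional}}e(A)\le C\sqrt{n(n+Y^+)}. \tag{8}$$

*Step 2: the cost of one merge.* Consider a merge $(A,B)$ of the forest with $a\le b$. Put
$$\rho=\sqrt{b/a},\qquad Q=\frac{\sqrt{ab}}T\,\|\bar x_A-\bar x_B\|^2 .$$
We have $D(A,B)=h(A)=h(B)$. Equate (6) with the *average* of (5) for $A$ and for $B$. The variances cancel, leaving
$$Q+y(A,B)\le1+\frac\rho2\lambda(A)+\frac1{2\rho}\lambda(B)-\frac{z^2}2\Big(\rho+\frac1\rho-2\Big). \tag{9}$$
The last bracket is nonnegative, so unequal sizes can only help.

Suppose that neither cluster is exceptional. Since $\gamma<1/2$, we have $\kappa_b\le\rho\kappa_a$, and hence $\lambda(B)/\rho\le C_1\kappa_a+e(B)$. There are two cases for $A$.

- If $\rho\le4$, then $\rho\lambda(A)/2\le2(C_1\kappa_a+e(A))$.
- If $\rho>4$, the last bracket in (9) is at least $\rho/2$. That term then absorbs $\rho\lambda(A)/2\le\rho z^2/4$.

In both cases
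$$Q+y(A,B)\le R(A,B):=C\big(\kappa_a+e(A)+e(B)\big).$$
If either cluster is exceptional, the same inequality holds with $R(A,B):=CL^3$, because $Q\le\Delta L^2$.

*Step 3: summation.* Let $S$ be the sum of $R$ over the merges of the forest. At most $n/2^j$ merges have $\min(a,b)\ge2^j$. Indeed, they are branch points of a forest whose leaves are disjoint sets of size at least $2^j$. Therefore the sum of $\kappa_a$ over all merges is at most $CT^{-\gamma}n$.

Each cluster is merged only once, so (8) gives
$$S\le CT^{-\gamma}n+C\sqrt{n(n+Y^+)}.$$
Since $Q\ge0$, we have $Y^+\le S$. It follows that $S\le CT^{-\gamma}n$. Now (N2) yields
$$\sum Q\le S+Y^-\le4S+Cn\le CT^{-\gamma}n.$$

By (2), and since $ab/(a+b)\le\sqrt{ab}$,
$$\sum_{A\text{ maximal small}}av_A\le T\sum Q\le CT^{1-\gamma}n.$$
By (5), a small cluster that is not exceptional has $h(A)\le2v_A$. The exceptional clusters contribute at most $L^2n^{0.9}$ to the sum in the statement. ∎

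### 4.2 Large Clusters

Almost every point has therefore joined a large cluster by height $o(1)$. These clusters may have only polylogarithmic size. We must still rule out a drift of the heights during the remaining doublings, of which there are order $\log n$.

**Proposition 8** *Suppose $T\to0$ and $0<t\le1$. There is $k\le\exp(Ct^{-V/2})$ with the following property. For every $\varepsilon>0$ and all large $n$, on $\mathcal G_n$ the blocks of $\theta_n(t)$ other than the $k$ largest contain fewer than $\varepsilon n$ indices.*

### 4.3 The Converse, and the Proof of Theorem 5

**Proposition 9** *Suppose $\sigma_n\ge c_0\sqrt{\log n}$ along a subsequence, with $c_0>0$. Let $U,U'\subset X$ be disjoint Borel sets of positive measure. There is $c>0$ such that, for large $n$ in the subsequence, the following holds with probability at least $c$. At least $cn$ pairs $\{i,j\}$ with $x_i\in U$ and $x_j\in U'$ are clusters formed at negative height.*

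The proof uses only that mutual nearest neighbors are joined to each other first. It therefore applies to SL and complete linkage as well.

**Proof of Theorem 5** Assume 1, so that $T\to0$. Proposition 8 provides $k(t)$ for $t\le1$, and $k(1)$ serves for $t>1$. Fix $\varepsilon>0$. By Lemma 2(b) and (4), each block $A$ of $\theta_n(t)$ with $a\ge\varepsilon n$ satisfies
$$2v_A\le t+o(1). \tag{10}$$
The other blocks contain at most $(k(t)+1)\varepsilon n$ indices in total. Hence $\mathrm{sc}(\theta_n(t))\le t/2+o_P(1)$.

If 1 fails, apply Proposition 9 to sets $U,U'$ between which $d\ge\delta>0$. The resulting pairs are disjoint, and each contributes at least $\delta/2$ to $n\,\mathrm{sc}(\theta_n(t))$ for every $t>0$. So 2 fails for $t<c\delta/2$. ∎

## 5. Convergence and Comparison with Single Linkage

### 5.1 Recovery of the Hierarchy

**Corollary 10** *Let $X$ be a disjoint union of finitely many closed pieces, with $d\le t_0$ within pieces and $d\ge t_1$ between pieces. Let $t_0<t_*<t_1$. If $\sigma_n=o(\sqrt{\log n})$, then $\theta_n(t_*)$ agrees with the partition of the sample into pieces on a set of $n-o_P(n)$ indices.*

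**Theorem 11** *Let $X$ be as in §2, with more than one point, and suppose that $d$ is an ultrametric. Then $\sigma_n=o(\sqrt{\log n})$ if and only if there are random sets $S_n\subset[n]$ with $|S_n|=n-o_P(n)$ and*
$$\max_{i,j\in S_n}|u_n(i,j)-d(x_i,x_j)|\to0\quad\text{in probability}.$$
*In that case $(S_n,u_n)$ converges in probability to $(X,d)$ in the Gromov-Hausdorff sense.*

**Proof** Suppose $\sigma_n=o(\sqrt{\log n})$. The values of a compact ultrametric can accumulate only at $0$. So if $t_*>0$ is not a value of $d$, the closed balls of radius $t_*$ satisfy the hypothesis of Corollary 10.

Given $\eta>0$, choose finitely many such heights. Take the first below $\eta$, the last above $\Delta$, and consecutive ones at most $\eta$ apart. Intersect the corresponding sets of indices. On the intersection, $u_n\le t_*$ is equivalent to $d\le t_*$ for each chosen height, so $|u_n-d|\le\eta$. Now let $\eta\to0$ slowly.

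Every ball in $X$ has positive measure, so $\{x_i:i\in S_n\}$ is an $o_P(1)$-net of $X$. This gives the Gromov-Hausdorff convergence.

For the converse, take $U,U'$ at positive distance in Proposition 9. With probability bounded below, $S_n$ contains one of the resulting pairs, and that pair has $u_n(i,j)=0$. ∎

### 5.2 High-Dimensional Data

**Corollary 12** *Let $X$ be a fixed compact subset of the unit sphere of $\mathbb R^k\subset\mathbb R^p$, where $p\ge(\log n)^{20}$. Suppose we observe $f_i=x_i+\tau_ng_i$, with independent $g_i\sim N(0,I_p)$. Up to an increasing affine change of heights, AL with the cosine or the inner product dissimilarity satisfies Definition 3(II), with $\sigma_n=2\tau_n^2\sqrt p$.*

*In particular, consider a mixture with a fixed number $K\ge2$ of fixed distinct unit centers and fixed positive weights. Some cut of the AL dendrogram agrees with the true partition on $n-o_P(n)$ indices if and only if*
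$$\tau_n^2\sqrt{p/\log n}\to0 .$$

### 5.3 Single Linkage

For independent errors and ultrametric $d$, the stability lemma of Carlsson and Mémoli (2010, Lemma 15) shows that SL recovers $d$ when $\sigma_n\sqrt{\log n}\to0$. Above this scale SL fails completely.

**Proposition 13** *Let $X$ be finite, with noise (I) and $r=0$. Suppose $1/\sqrt{\log n}\ll\sigma_n\ll\sqrt{\log n}$. For every $\varepsilon>0$, with probability tending to one, the SL dendrogram has no two disjoint clusters with at least $\varepsilon n$ elements each.*

## 6. Discussion

The discontinuity of AL is compatible with a strong form of statistical stability. Under the Gaussian models studied here, AL converges to any finite-dimensional compact ultrametric, apart from $o(n)$ points, even when the noise-to-signal ratio diverges. No preprocessing or initialization is needed.

The results have limits.

- The noise has the same variance for all pairs.
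- The raw Euclidean distance between noisy vectors is not covered by Corollary 12. The terms $\|g_i\|^2$ add row effects of the same order as $\sigma_n$.
- When $d$ is not an ultrametric, we do not claim that the top of the dendrogram has a unique limit.
- The threshold concerns AL, and is not an information-theoretic limit.
- The exponent 20 has not been optimized.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $L,\ z,\ T$ | $\log n$; the solution of $\Phi(-z)=1/n$; $\sigma_n/z$ |
| $\bar x_A,\ v_A$ | Latent centroid and variance of $A$ |
| $D(A,B),\ h(A)$ | Observed linkage; height at which $A$ is merged |
| $y,\ Y^\pm$ | Noise score of a pair; its sums over a forest |
| $\nu(a)$ | Error bound in (4) |
| $a_*$ | $TL^2$, the size limit for small clusters |

## Appendix B. Proofs

### B.1 The Proof of Lemma 4

In model (II), write $G_A=a^{-1/2}\sum_{i\in A}g_i$. This is a standard Gaussian vector, and $Z(A,B)=-\langle G_A,G_B\rangle/\sqrt p$.

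**(N1).** For fixed disjoint sets of equal size $a$, Bernstein's inequality gives $|Z|\le C(\sqrt s+s/\sqrt p)$ with probability at least $1-2e^{-s}$. In model (I) the second term is absent. Take $s=4aL$ and use a union bound over the at most $n^{2a}$ pairs of sets. This proves the claim when $a=b$.

The mean over $A\times B$ is an average of means over $A\times B'$ with $|B'|=a$. The mean within $A$ is an average of means between disjoint subsets of size $\lfloor a/2\rfloor$. The other two claims follow.

**Comparison with independent entries.** In model (II), let $M_A$ be the matrix with entries $(\langle g_i,g_j\rangle-p\mathbf 1_{i=j})/\sqrt p$, for $i,j\in A$. In model (I), let $M_A$ be the restriction of $-W$ to $A$, with zero diagonal. Call $A$ *regular* if all entries of $M_A$ are at most $C\sqrt L$ in absolute value. For large $C$, the set $[n]$ is regular with probability tending to one.

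Let $a\le L^2$. On the regular region $\|M_A\|_{\rm op}\le CL^{5/2}$. In model (II), the Wishart formula shows that the density of $M_A$ is proportional to
$$\det(I+M/\sqrt p)^{(p-a-1)/2}\,e^{-\sqrt p\,\operatorname{tr}M/2}.$$
On the regular region this equals
$$\exp\Big(-\tfrac14\operatorname{tr}M^2+O\big((a\|M\|_{\rm op}^3+a^2\|M\|_{\rm op})/\sqrt p\big)\Big),$$
and the error term is $O(L^{-1/2})$. This is the usual comparison of Wishart and Gaussian orthogonal ensembles (see Bubeck et al., 2016).

The law with density proportional to $e^{-\operatorname{tr}M^2/4}$ has independent standard normal entries above the diagonal. It gives the regular region probability $1-o(1)$. Hence, on that region, the density of $M_A$ is at most twice this Gaussian density.

**(N2).** If $Z$ is standard normal, then $y=z(Z+z)$ has density at most $\varphi(z)e^y/z\le2e^y/n$. Therefore
$$\mathbb E\exp\big(\tfrac12y^--\tfrac32y^+\big)\le\frac2n\int e^{-|y|/2}\,dy=\frac8n.$$
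Distinct merges use disjoint blocks of entries, and distinct trees are independent. For a fixed forest $F$ with $N$ merges, the comparison above gives
$$\mathbb E\Big[\mathbf 1_{\{\text{all members regular}\}}\,e^{Y^-(F)/2-3Y^+(F)/2}\Big]\le2^n(8/n)^N. \tag{11}$$

There are at most $8^nn^N$ forests with $N$ merges. To see this, order the trees, and the two children of each node, by their least elements. Then write the forest in prefix notation. There are at most $4^n$ patterns of nodes and leaves, at most $2^n$ choices for the set of first leaves of the trees, and at most $n^N$ choices for the other leaves.

The sum of (11) over all forests is thus at most $n\cdot128^n$. Markov's inequality proves (N2).

**(N3).** Fix $\ell$ and disjoint sets $A_1,\dots,A_m$ of size $a\le L^2$. Let $\mathcal S$ be the event that $y\ge\ell$ for all pairs of these sets. Put $q=q_\ell$, as in (3), and $m_\ell=\lceil L^4/q\rceil$. We claim that if $m\le m_\ell$ and the sets are regular, then
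$$\mathbb P(\mathcal S\mid M_{A_1},\dots,M_{A_m})\le2^me^{-qm(m-1)/2}. \tag{12}$$
In model (I), this follows from independence and (3).

In model (II), rotation invariance shows that the directions $\omega_i$ of the vectors $G_{A_i}$ are conditionally independent and uniform. Regularity gives $\|G_{A_i}\|^2=p(1+O(L^{-7}))$. Put $w=z-\ell/z\in[z/2,z]$. Then $\mathcal S$ implies
$$\sqrt p\,\langle\omega_i,\omega_j\rangle\le w+1/z\qquad(i\ne j).$$

Suppose $\omega_1,\dots,\omega_j$ satisfy these inequalities. Their inner products are then at most $\varrho=2z/\sqrt p$. Write $\omega_{j+1}=g/\|g\|$ with $g$ standard Gaussian. Except with probability $e^{-L^8}$, we have $\|g\|\le\sqrt p(1+L^{-2})$. In that case the new inequalities imply $\langle g,\omega_i\rangle\le w+2/z$ for all $i\le j$.

The inequality of Slepian (1962) states that the probability that all coordinates of a centered Gaussian vector lie below a given level increases with the correlations, when the variances are fixed. So we may replace $\langle g,\omega_i\rangle$ by $\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\,\xi_i$, with independent standard normals $\xi_i$.

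Now $\mathbb P(\sqrt\varrho\,\xi_0<-1/z)\le e^{-\sqrt p/(4z^3)}\le e^{-L^8}$. Off this event, every $\xi_i$ with $1\le i\le j$ must be at most $w+4/z$. By (3), the probability that $\omega_{j+1}$ is admissible is therefore at most
$$(1-q)^j+2e^{-L^8}\le2e^{-jq},$$
since $jq\le L^4$. Multiplying over $j$ proves (12).

There are at most $n^{am_\ell}\le e^{L^3m_\ell}$ families of $m_\ell$ sets of size $a$. By (12) and a union bound, also over $a$ and $\ell$, with probability tending to one no regular family of $m_\ell$ or more sets satisfies $\mathcal S$.

For $m<m_\ell$, insert the factor $\mathbf 1_{\mathcal S}\,e^{qm(m-1)/2}$ into (11). The sums $Y^\pm(F)$ are functions of the matrices $M_{A_i}$, so by (12) this costs at most a factor $2^n$. Sum over forests and over $\ell$, and apply Markov's inequality again. With probability tending to one, every forest in (N3) satisfies
$$q\,m(m-1)/2\le Cn+\tfrac32Y^+(F).$$
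This implies the stated bound. ∎

### B.2 The Proof of Proposition 8

Let $k=2^J$, where $J$ will be chosen depending only on $t$ and $X$. Suppose that the blocks of $\theta_n(t)$ outside the $k$ largest contain at least $\varepsilon n$ indices. We derive a contradiction for large $n$.

**Weights.** Give each block $B$ the weight $\pi(B)=\min(1/k,\beta b)$. At $\beta=1/(\varepsilon n)$ the total weight is at least one. Indeed, either the $k$ largest blocks all have weight $1/k$, or none of the remaining blocks is capped. So we can choose $\beta\in[1/n,1/(\varepsilon n)]$ to make the total exactly one.

Spread the weight of each block uniformly over its elements. Every subset $A$ of a block then satisfies
$$\frac a{kn}\le\pi(A)\le\frac a{\varepsilon n},\qquad\pi(A)\le2^{-J}. \tag{13}$$
A small block lies in a maximal small cluster with $h>t$. By Proposition 7 and (13), the small blocks have total weight $o(1)$.

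**A telescoping sum.** Let $\mathcal T$ consist of the clusters that lie in a large block and are either large or maximal small. Define $H$ on $\mathcal T$ as follows. Put $H(A)=h(A)^+$ if $A$ is small, and $H(A)=0$ if $A$ is a large singleton. For a merge at height $h$ that forms a large cluster, put
$$H(A\cup B)=\frac{a^2H(A)+b^2H(B)+2ab\,h^+}{(a+b)^2}.$$
Let $s(A)=\min(h(A)^+,t)-H(A)$. By induction $0\le s(A)\le1$, and $s(A)=0$ when $A$ is small.

Lemma 2(b) and induction also give $H(A)\ge a^{-2}\sum_{i\ne j\in A}D_{ij}$. Hence (4) yields
$$H(A)\ge2v_A-\nu(a). \tag{14}$$

For a merge within $\mathcal T$, direct calculation gives
$$\pi(A\cup B)H(A\cup B)-\pi(A)H(A)-\pi(B)H(B)=\frac{\pi(A)\pi(B)}{\pi(A\cup B)}\big(s(A)+s(B)\big).$$
Put $w(A)=\pi(A)$ if $A$ is a block. Otherwise let $w(A)$ be the smaller of $\pi(A)$ and the weight of the sibling of $A$.

Each large block has $H+s=t$. By Proposition 7 and (13), the small members of $\mathcal T$ satisfy $\sum\pi(A)H(A)=o(1)$. Summing the identity above over merges, we obtain
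$$t-o(1)\le\sum_{A\in\mathcal T\text{ large}}w(A)s(A). \tag{15}$$

We will also use the following fact. For any chain $A_1\subsetneq\dots\subsetneq A_m$ in $\mathcal T$,
$$\sum_iw(A_i)\le2\pi(A_m), \tag{16}$$
because the siblings of $A_1,\dots,A_{m-1}$ are disjoint subsets of $A_m$.

**Summing by weight.** Let class $j\ge J$ consist of the large $A\in\mathcal T$ with $2^{-j-1}<\pi(A)\le2^{-j}$. The members of the class inside any one maximal member form a chain. So by (16), the sum of $w$ over a class is at most $2$.

By (13), members of class $j$ have size at least $2^{-j-1}\varepsilon n$. Put $\nu_j=\nu(2^{-j-1}\varepsilon n)$. Again by (13), the class is empty unless $2^{-j}\ge\max(a_*,1)/(kn)$. Summing a geometric series over the nonempty classes, and using $a_*=TL^2$, we get
$$\sum_j\nu_j\le C\sqrt{kT/\varepsilon}+CL^{-2}\log(kn)=o(1).$$

Choose $\zeta_j=C_2j^{-1/\alpha}$, with $C_2$ so large that there are at most $2^{j/2}$ cells of precision $\zeta_j$. We take $J$ large enough that $\zeta_J\le1$. Call a member $A$ of class $j$ *overdue* if $s(A)>2\zeta_j+2\nu_j$. By (14), an overdue cluster satisfies
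$$h(A)>2v_A+2\zeta_j+\nu_j .$$
If two disjoint overdue clusters $A,A'$ of class $j$ shared a $\zeta_j$-cell, then (4) would give
$$D(A,A')\le2\min(v_A,v_{A'})+2\zeta_j+\nu_j<\min(h(A),h(A')).$$
This contradicts Lemma 2(a). So the overdue members of class $j$ in one cell form a chain.

By (16), the overdue members of class $j$ contribute at most $2\cdot2^{j/2}\cdot2^{-j}$ to (15). The other members contribute at most $4\zeta_j+4\nu_j$. Therefore
$$t\le\sum_{j\ge J}\big(4\zeta_j+2^{1-j/2}\big)+o(1)\le CJ^{-2/V}+o(1),$$
where we used $1/\alpha=1+2/V$. Taking $J$ to be a large constant multiple of $t^{-V/2}$, rounded up, gives the contradiction. ∎

### B.3 The Proof of Proposition 9

Let $\bar r=(1+\sigma_n)L^{-3}$. Choose a constant $K$ with $(\Delta+2\bar r)/\sigma_n\le K/z$. Call a pair $\{i,j\}$ *tight* if one of its latent points is in $U$, the other is in $U'$, and
$$W_{ij}<-z-K/z,\qquad W_{il},W_{jl}>-z\quad\text{for all }l\ne i,j.$$
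When $\max|r|\le\bar r$, a tight pair has $D_{ij}<-\sigma_nz-\bar r<D_{il},D_{jl}$ for all such $l$. So $i$ and $j$ merge with each other first, at a negative height.

In model (I), a given pair is tight with probability at least $c\,\Phi(-z-K/z)(1-1/n)^{2n}\ge c/n$.

In model (II), the squared norms of $g_i$ and $g_j$ are $p(1\pm L^{-2})$ except with probability $o(1/n)$. Given $g_i$, the variable $W_{ij}$ is $N(0,\|g_i\|^2/p)$. So the condition on $W_{ij}$ and the two norm bounds hold together with probability at least $c/n$. Given such $g_i$ and $g_j$, the other indices $l$ violate their conditions independently, each with probability at most $C/n$. Again the pair is tight with probability at least $c/n$.

The number of tight pairs therefore has mean at least $cn$. It is at most $n/2$, because tight pairs are disjoint. So it exceeds $cn/2$ with probability at least $c$. ∎

### B.4 The Proof of Corollary 10

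Fix a small $\delta>0$ and choose $0<t\le\min(1,t_*,\delta t_1)$. Take $k$ from Proposition 8 and put $\varepsilon=\delta/(k+1)$. With probability tending to one, the blocks of $\theta_n(t)$ outside the $k$ largest contain fewer than $\varepsilon^{k+2}n$ indices.

For some $1\le j\le k+1$, none of the $k$ largest blocks has size in $[\varepsilon^{j+1}n,\varepsilon^jn)$. Call a block *main* if its size is at least $\varepsilon^jn$. The other blocks together contain at most $(k+1)\varepsilon^{j+1}n=\delta\varepsilon^jn$ indices. This is at most $\delta$ times the size of any main block.

Let $f$ be the largest fraction of a main block $A$ that lies in a single piece, and label $A$ by that piece. By (1) and (10),
$$t_1(1-f)\le2v_A\le t+o(1).$$
Hence $f\ge1-2\delta$.

Call a union of blocks *pure* if it contains a main block and all its main blocks have the same label. At least a fraction $1-3\delta$ of a pure set lies in the labelled piece. For small $\delta$, (4) shows that disjoint pure sets satisfy

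- $D(A,B)\ge(1-3\delta)^2t_1-o(1)>t_*$ if their labels differ;
- $D(A,B)\le t_0+6\delta\Delta+o(1)<t_*$ if their labels agree.

By the first inequality and induction on merges, every block of $\theta_n(t_*)$ that contains a main block is pure. By the second inequality and Lemma 2(a), there is at most one such block for each label.

Discard the indices outside these blocks, and those whose piece differs from the label of their block. At most $4\delta n$ indices are discarded, and the two partitions agree on the rest. Now let $\delta\to0$ slowly. ∎

### B.5 The Proof of Corollary 12

Write $\tau=\tau_n$ and $\sigma=2\tau^2\sqrt p$. Since the $x_i$ are unit vectors,
$$2-2\langle f_i,f_j\rangle=d(x_i,x_j)+\sigma W_{ij}-2\tau\big(\langle x_i,g_j\rangle+\langle x_j,g_i\rangle\big).$$
With probability tending to one, the last term is uniformly at most $C\tau\sqrt L\le C(1+\sigma)L^{-9/2}$ in absolute value. This settles the inner product case.

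With probability tending to one we also have, uniformly in $i\ne j$,
$$\|f_i\|^2=(1+\tau^2p)\big(1+O(\sqrt{L/p})\big),\qquad|\langle f_i,f_j\rangle|\le C(1+\sigma)\sqrt L.$$
So $(1+\tau^2p)\cos(f_i,f_j)$ differs from $\langle f_i,f_j\rangle$ by $O((1+\sigma)L^{-9})$. Thus $2-2(1+\tau^2p)\cos(f_i,f_j)$ satisfies Definition 3. Increasing affine changes of $D$ do not alter the merges of AL.

For the mixture, sufficiency is Corollary 10. For necessity, apply Proposition 9 to two different centers. In any cut, each of the resulting pairs either lies in one block or consists of two singleton blocks. A set on which the cut agrees with the true partition contains at most $K$ singleton blocks. It must therefore omit at least $cn-K$ indices. ∎

### B.6 The Proof of Proposition 13

Let the points of $X$ have masses $\mu_1,\dots,\mu_K$. For $0<\lambda<n$, join $i$ and $j$ when $D_{ij}\le\sigma_n\Phi^{-1}(\lambda/n)$. The components of this graph are the SL blocks at that height.

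Fix $\lambda$. Indices with the same latent point are joined independently with probability $\lambda/n$. For other pairs $1/z\ll d/\sigma_n\ll z$, so their edge probability is $o(1/n)$ but at least $n^{-1-o(1)}$.

Let $\zeta(\lambda)$ be the survival probability of a Poisson$(\lambda)$ branching process. By Erdős and Rényi (1960), the graph on the $l$th class has a largest component of size $\mu_l\zeta(\lambda\mu_l)n+o_P(n)$. Also, the limiting fraction of that class in components larger than $M$ tends to $\zeta(\lambda\mu_l)$ as $M\to\infty$.

The edges between classes are independent of these graphs. With probability tending to one, they connect all the giant components. There are only $o_P(n)$ of them, so for each fixed $M$ they change the number of vertices in components larger than $M$ by $o_P(n)$. Hence the fraction of indices in the largest SL block converges in probability to
$$\sum_l\mu_l\,\zeta(\lambda\mu_l).$$

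This limit is continuous in $\lambda$ and increases from $0$ to $1$. The fraction is monotone in $\lambda$, so the convergence is uniform. Almost surely there are no ties. Therefore, with probability tending to one, no single merge increases the largest block by $\varepsilon n$.

Suppose two disjoint clusters had at least $\varepsilon n$ elements each. Consider the last merge of two clusters of at least that size. They are the only two such blocks at that moment, so one of them is the largest block. This merge increases the largest block by at least $\varepsilon n$, a contradiction. ∎
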